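# The shape of a concept class under non-atomic measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-atomic measure turns a concept class into a metric space, which need not be totally disconnected. We ask which spaces come from classes whose VC dimension modulo countable sets, in the sense of Pestov, is at most $d$. Up to shape equivalence, the compact ones are exactly the compacta of dimension at most $d-1$. This is one less than entropy bounds allow. In particular, the least VC dimension of a class homeomorphic to a given closed $p$-manifold is $p+1$. The VC dimension also detects more than homotopy: a $d$-dimensional polyhedron is bi-Lipschitz equivalent to a class of VC dimension $d$ if and only if it collapses to a lower dimension. For $d\le2$ the same criterion holds for homeomorphisms. The proofs cut the class along points of the Stone space of the measure algebra.

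## 1 Introduction

By a classical theorem of Dudley [6], a concept class $\mathscr C$ of finite Vapnik–Chervonenkis dimension is precompact for the distance $d_\mu(A,B)=\mu(A\triangle B)$, whatever the probability measure $\mu$. When only non-atomic measures are allowed, the relevant parameter is $\mathrm{VC}(\mathscr C\bmod\omega_1)$, defined by shattering uncountable sets in place of points. Pestov [15] introduced it and proved, under Martin's Axiom, that its finiteness characterizes PAC learnability under non-atomic measures. Here we ask what the resulting metric spaces $\mathscr C_\mu$ look like.

The question is peculiar to the non-atomic setting, because for a purely atomic $\mu$ the space $\mathscr C_\mu$ embeds in the Cantor set. Under Lebesgue measure, on the other hand, the intervals $[0,t]$ form an arc and have VC dimension $1$. The open hemispheres of $S^p$ form a $p$-sphere and have VC dimension $p+1$. Could a cleverer family of Borel sets form a $p$-sphere with VC dimension $p$? And which spaces can be formed with VC dimension $p$?

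A *compactum* is a non-empty compact metrizable space. Its *shape dimension* $\operatorname{sd}X$ is the least $n$ such that every map from $X$ to a finite simplicial complex is homotopic to a map into the $n$-skeleton. Shape equivalence is the usual extension of homotopy equivalence from polyhedra to compacta, and it preserves $\operatorname{sd}$ [12].

**Theorem 1.** *For a compactum $X$ and $d\ge1$, the following are equivalent.*

1. *$X$ has the shape of a compact space $\mathscr C_\mu$, where $\mu$ is non-atomic and $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$.*
2. *The same holds with $\mathrm{VC}(\mathscr C)\le d$.*
3. *$\operatorname{sd}X\le d-1$.*
4. *$X$ has the shape of a compactum of dimension at most $d-1$.*

Turning to homeomorphism, let $v(X)$ be the least value of $\mathrm{VC}(\mathscr C\bmod\omega_1)$ over all classes $\mathscr C$ and non-atomic $\mu$ with $\mathscr C_\mu$ homeomorphic to $X$.

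**Corollary 2.** *Every compactum satisfies $\dim X\le v(X)\le\dim X+1$. If $X$ is a closed manifold of dimension $p\geq1$, then $v(X)=p+1$.*

For instance, let a compact Lie group $G$ act continuously on a Polish space, preserving a non-atomic measure. If a Borel set has stabilizer $H\ne G$ modulo null sets, then its translates form a copy of $G/H$. They therefore shatter $\dim(G/H)+1$ uncountable sets. Hemispheres show that this is sharp.

For polyhedra, the choice between the two values in Corollary 2 involves more than homotopy type.

**Theorem 3.** *For a finite simplicial complex $K$ of dimension $d\ge1$, realized in a Euclidean space, the following are equivalent.*

1. *$K$ collapses onto a complex of dimension less than $d$.*
2. *$|K|$ is bi-Lipschitz equivalent to some $\mathscr C_\mu$, where $\mu$ is non-atomic and $\mathrm{VC}(\mathscr C)\le d$.*
3. *$|K|$ admits an injective Lipschitz map into some $\mathscr C_\mu$, where $\mu$ is non-atomic and $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$.*

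*When $d\le2$, one can add:*

4. *$v(|K|)=d$.*

Thus a disc of concepts can have VC dimension $2$, while the dunce hat and Bing's house, also contractible and two-dimensional, require $3$.

Theorem 1 has a consequence for finite classes too. Write $R_\epsilon(X)$ for the Vietoris–Rips complex, whose simplices are the finite subsets of $X$ of diameter at most $\epsilon$.

**Corollary 4.** *Given $d\ge1$ and $\epsilon>0$, there is $\delta\in(0,\epsilon)$ with the following property. For every finite class $\mathscr C$ with $\mathrm{VC}(\mathscr C)\le d$ and every probability measure $\mu$, the inclusion $R_\delta(\mathscr C_\mu)\to R_\epsilon(\mathscr C_\mu)$ is homotopic to a map into the $(d-1)$-skeleton. In particular, it is zero on homology in degrees $\ge d$.*

The inequality $\dim X\le v(X)$ already follows from Dudley's entropy estimate, and a version for smooth families is in [7]. Such estimates cannot tell a sphere from a disc. Topological methods have been applied to the cubical complex of a finite class [16] and to its complex of realizable distributions [2, 19], which are different spaces from ours.

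Our constructions rest on known embeddings into products of dendrites, due to Nagata and Bowers [4] and to Melikhov and Zając [13]. The new part of both theorems is the obstruction. Its closest predecessors concern those same products:

- $S^d$ does not embed in a product of $d$ dendrites (Borsuk and Patkowska, see [13, Theorem 1.4]);
- the dunce hat does not embed in a product of two curves (Koyama, Krasinkiewicz and Spież [10]);
- a $d$-polyhedron that embeds piecewise linearly in a product of $d$ trees collapses to a lower dimension [13].

A VC class comes with no product structure. Our substitute is drawn from Pestov's observation that VC dimension modulo an ideal is ordinary VC dimension on a Stone space. We show that each point of the Stone space cuts the class along a closed *wall* of smaller VC dimension. This is a topological form of the reduction step in the proof of Sauer's lemma [17]. Separating sets of lower rank were used in a similar spirit to bound covering dimension in [1, 3].

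After fixing the setting, we study walls and deduce the bound on shape dimension. We then construct classes from dendrites and treat polyhedra, first with Lipschitz and then with continuous parametrizations. The results are assembled in Section 8. No axioms beyond ZFC are needed.

## 2 The setting

The domain $\Omega$ is a standard Borel space, and a *concept class* is any family of its Borel subsets. For a Borel probability measure $\mu$, let $\mathfrak B_\mu$ be the Boolean algebra of Borel sets modulo $\mu$-null sets, with the complete metric $d_\mu$. We use set notation for its operations. The image of $\mathscr C$ in $\mathfrak B_\mu$ is denoted $\mathscr C_\mu$.

A family *shatters* $A_1,\dots,A_n$ if for each $J\subseteq\{1,\dots,n\}$ it has a member $C_J$ that contains $A_i$ for $i\in J$ and is disjoint from $A_i$ for $i\notin J$. The parameter $\mathrm{VC}(\mathscr C\bmod\omega_1)$ is the supremum of those $n$ for which $\mathscr C$ shatters $n$ uncountable sets.

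For $X\subseteq\mathfrak B_\mu$, let $\mathrm{VC}_\mu(X)$ be the supremum of those $n$ for which $X$ shatters $n$ non-zero elements of $\mathfrak B_\mu$. Put $\mathrm{VC}_\mu(\emptyset)=-1$. Then $\mathrm{VC}_\mu(X)\le0$ means that $X$ has at most one point. Always $\mathrm{VC}_\mu(\mathscr C_\mu)\le\mathrm{VC}(\mathscr C)$. For non-atomic $\mu$, sets of positive measure are uncountable, so
$$\mathrm{VC}_\mu(\mathscr C_\mu)\le\mathrm{VC}(\mathscr C\bmod\omega_1)\le\mathrm{VC}(\mathscr C).\tag{1}$$
We will prove the obstructions for the smallest of these parameters and give constructions for the largest.

**Lemma 5.** *If $\mathrm{VC}_\mu(X)=d<\infty$, then the closure $\overline X$ is compact and $\mathrm{VC}_\mu(\overline X)=d$.*

*Proof.* Let $C_J\in\overline X$ shatter $A_1,\dots,A_n$. Choose $C'_J\in X$ with $\sum_Jd_\mu(C_J,C'_J)<\min_i\mu(A_i)$. They shatter the non-zero elements $A_i\setminus\bigcup_J(C_J\triangle C'_J)$.

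Given a finite subset of $X$, choose Borel representatives and delete from $\Omega$ the null atoms of the algebra they generate. The resulting class has classical VC dimension at most $d$. By [6], the size of an $\epsilon$-separated subset of $X$ is therefore bounded in terms of $d$ and $\epsilon$ alone. ∎

So it is natural to concentrate on compact classes.

## 3 Walls and the Stone space

The Stone space of $\mathfrak B_\mu$ consists of its ultrafilters. Each ultrafilter $\xi$ divides a set $X\subseteq\mathfrak B_\mu$ into two sides,
$$X^1_\xi=\{C\in X:C\in\xi\},\qquad X^0_\xi=X\setminus X^1_\xi.$$
The *wall* $W_\xi(X)$ is the intersection of the closures of these sides in $X$.

**Lemma 6.** *If $0\le\mathrm{VC}_\mu(X)<\infty$, then $\mathrm{VC}_\mu(W_\xi(X))\le\mathrm{VC}_\mu(X)-1$ for every $\xi$.*

*Proof.* Suppose concepts $C_J\in W_\xi(X)$ shatter non-zero elements $A_1,\dots,A_n$, where $n\ge0$. For $b=0,1$, choose $C_J^b\in X_\xi^b$ so close to $C_J$ that all the elements
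$$A_i'=A_i\setminus\bigcup_{J,b}(C_J\triangle C_J^b)$$
are non-zero. The element $A'_{n+1}=\bigcap_J(C_J^1\setminus C_J^0)$ belongs to $\xi$, so it is non-zero as well. The concepts $C_J^b$ shatter $A'_1,\dots,A'_{n+1}$. ∎

A single concept can lie on every wall, as the empty set does in the class of subintervals of $[0,1]$. The next lemma gets around this difficulty.

**Lemma 7.** *Let $\mathrm{VC}_\mu(X)\le d$. Every non-empty open $U\subseteq X$ has a subset $G(U)$ with at most $2^d$ elements that is contained in no wall of $X$.*

*Proof.* Let $k=\mathrm{VC}_\mu(U)$, and let $G(U)$ consist of $2^k$ members of $U$ that shatter $k$ non-zero elements. Since $U$ is open, $U\cap W_\xi(X)=W_\xi(U)$. By Lemma 6, this set cannot contain $G(U)$. ∎

**Lemma 8.** *If $X$ has at least two points and $\mathrm{VC}_\mu(X)\le d$, then $X$ is the union of two proper closed subsets whose intersection is a wall.*

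*Proof.* Take $C,C'\in X$ with $a=\mu(C\setminus C')>0$. Let $U,U'$ be the open balls in $X$ of radius $2^{-d-2}a$ around them. The element
$$\bigcap G(U)\setminus\bigcup G(U')$$
has measure at least $a/2$, so it belongs to some ultrafilter $\xi$. Now $G(U)\subseteq X^1_\xi$, and some member of $G(U)$ is off the wall. Hence $X_\xi^0$ is not dense. Using $G(U')$, we see that $X^1_\xi$ is not dense either. Their closures are the required subsets. ∎

## 4 VC dimension bounds the shape dimension

We will repeatedly use Borsuk's homotopy extension theorem. It says that a metrizable space and a closed subset have the homotopy extension property for maps into compact polyhedra.

Fix a finite simplicial complex $P$ and $n\ge0$. Call a map into $P$ *compressible* if it is homotopic to a map into the $n$-skeleton $Q$. If a map is compressible on a closed set, it is compressible on a neighbourhood of that set. Indeed, extend the homotopy to the whole space and use a neighbourhood of $Q$ that deformation retracts onto $Q$.

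The following gluing argument is of a kind familiar in shape theory.

**Lemma 9.** *Let a compactum $X$ be the union of closed sets $X_0,X_1$ with intersection $W$. Assume that $W$ has at most one point if $n=0$, and that $W$ is empty or $\operatorname{sd}W\le n-1$ if $n\ge1$. If $g:X\to P$ is compressible on $X_0$ and on $X_1$, then it is compressible.*

*Proof.* We may assume $W\neq\emptyset$. When $n=0$, replace $Q$ by a set with one vertex in each component of $P$; this does not change which maps are compressible. After a homotopy, $g(X_0)\subseteq Q$. Let $H:X_1\times I\to P$ deform $g|X_1$ to a map $g_1$ into $Q$. We first arrange that
$$H|_{W\times I}\text{ is homotopic, relative to }W\times\partial I,\text{ to the stationary homotopy.}\tag{2}$$

If $n=0$ and $W=\{w\}$, the track of $w$ is a loop at some $q\in Q$. Prolong $H$ by moving the clopen set $g_1^{-1}(q)$ backwards along this loop. This gives (2).

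Let $n\ge1$. The space $\Lambda$ of paths in $P$ with both ends in $Q$ has the homotopy type of a CW complex [14]. Hence the map $W\to\Lambda$ defined by $H$ factors, up to homotopy, through a complex $Y$ of dimension at most $n-1$. The pair $(P,Q)$ is $n$-connected, so the corresponding map $Y\times I\to P$ deforms into $Q$ relative to $Y\times\partial I$.

We obtain a map $W\times I^2\to P$ that equals $H$ on one side of the square and sends the other three sides into $Q$. Thus $H|_{W\times I}$ is homotopic, relative to its ends, to a homotopy $G:W\times I\to Q$. Extend the reverse of $G$ to a homotopy $X_1\times I\to Q$ starting at $g_1$, and prolong $H$ by it. Again (2) holds.

Now apply homotopy extension to the closed subset $(X_1\times\partial I)\cup(W\times I)$ of $X_1\times I$. It makes $H$ stationary on $W$ without changing its ends. Together with the stationary homotopy on $X_0$, this compresses $g$. ∎

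**Theorem 10.** *Let $X\subseteq\mathfrak B_\mu$ be a compactum with $\mathrm{VC}_\mu(X)\le d$, where $d\ge1$. Then $\operatorname{sd}X\le d-1$ and $\dim X\le d$. In particular, the Čech cohomology of $X$ vanishes in degrees $\ge d$, for all coefficient groups.*

*Proof.* Use induction on $d$, with $n=d-1$. Suppose $g:X\to P$ is not compressible. Compressibility passes to neighbourhoods, so the closed sets on which $g$ is not compressible are stable under intersections of chains. Let $Y$ be a minimal such set. It has at least two points.

By Lemma 8, $Y$ is the union of two proper closed subsets meeting in a wall $W$. The map $g$ is compressible on both. By Lemma 6, $\mathrm{VC}_\mu(W)\le d-1$. If $d=1$, then $W$ has at most one point. If $d\ge2$, then $W$ is empty or $\operatorname{sd}W\le d-2$ by induction. In either case Lemma 9 compresses $g|Y$, a contradiction.

The bound just proved applies to every closed subset of $X$. A map from such a subset to $S^d$ is therefore null-homotopic, and so extends over $X$. This extension property characterizes $\dim X\le d$ [9, Theorem VI.4]. ∎

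## 5 Classes built from dendrites

A *dendrite* is a non-degenerate locally connected metrizable continuum containing no simple closed curve. Any two of its points are joined by a unique arc $[s,t]$, whose diameter tends to zero as $t\to s$.

**Lemma 11.** *A compactum $X$ in a product of $d$ dendrites is homeomorphic to some $\mathscr C_\mu$, with $\mu$ non-atomic and $\mathrm{VC}(\mathscr C)\le d$. If the factors are finite metric trees, the homeomorphism can be taken bi-Lipschitz.*

*Proof.* Let $\Omega$ be the disjoint union of the factors $T_1,\dots,T_d$, with roots $o_i\in T_i$. For $s\in X$ put $C_s=\bigcup_i[o_i,s_i]$. If two points of $T_i$ lie in a common concept, then one of them is on the arc from the root to the other, so the pair is not shattered. Hence the VC dimension is at most $d$.

Choose a dense sequence $(t_{im})_m$ in $T_i\setminus\{o_i\}$. On each arc $[o_i,t_{im}]$ take a non-atomic probability measure of full support. Let $\mu$ be a mixture of all these measures with positive weights.

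Every non-degenerate arc in $T_i$ contains a non-degenerate arc $[a,b]$ with $a\in[o_i,b]$. If $t_{im}$ is close to $b$, then $[o_i,t_{im}]$ contains a non-degenerate part of $[a,b]$. So all non-degenerate arcs have positive measure. Since
$$d_\mu(C_s,C_t)=\sum_i\mu([s_i,t_i]),$$
the map $s\mapsto C_s$ is injective and continuous, hence an embedding. For finite trees, use normalized length as $\mu$. ∎

We will combine this lemma with two published results.

**Theorem 12.**

(a) (Nagata, Bowers [4]; see [13, Theorem 1.1].) *Every compactum of dimension $p$ embeds in a product of $p+1$ dendrites.*

(b) (Melikhov and Zając [13, Corollary 1.9].) *A compact $d$-polyhedron that collapses to a lower dimension embeds piecewise linearly in a product of $d$ finite trees.*

## 6 Lipschitz families and free faces

Say that a finite complex is *ramified of dimension $d$* if it is a non-empty union of $d$-simplices and every $(d-1)$-simplex lies in at least two of them.

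**Theorem 13.** *Let $K$ be ramified of dimension $d\ge1$. The image of any injective Lipschitz map $|K|\to\mathfrak B_\mu$ has $\mathrm{VC}_\mu\ge d+1$.*

Homotopy alone cannot prove this. The dunce hat is ramified and contractible, and it even admits maps with arbitrarily small fibres into a product of two trees [13, Remark 1.18].

For piecewise linear embeddings in products of trees, Melikhov and Zając examine a leaf of a generic one-dimensional fibre. We will produce a replacement for that fibre by slicing along $d-1$ successive walls. The regularity needed is related to the theorem of Cheeger and Kleiner [5] that a Lipschitz map into $L^1$ decomposes into cuts of finite perimeter.

We use compactly supported integral currents in $\mathbb R^N$, and write $\|Z\|$ for the mass measure of $Z$. The following facts are in [8, 4.2.16, 4.2.25, §4.3] and [18, §§27–28].

**(F1)** Let $Z$ be integral of positive dimension and let $u$ be Lipschitz. The slice
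$$\langle Z,u,t\rangle=(\partial Z)\llcorner\{u>t\}-\partial(Z\llcorner\{u>t\})$$
is integral for almost every $t$. Also $(\partial Z)\llcorner u-\partial(Z\llcorner u)=Z\llcorner du$, where $du$ is the tangential differential along $Z$. For smooth $u$ and open $O$,
$$\int\|\langle Z,u,t\rangle\|(O)\,dt\le\int_O|\nabla u|\,d\|Z\|.$$

**(F2)** A weak limit of integral currents supported in a fixed compact set, with bounded masses and boundary masses, is integral.

**(F3)** An integral $1$-current is a sum of oriented rectifiable arcs and simple closed curves, with no cancellation in either the mass or the boundary mass.

Let $|K|\subseteq\mathbb R^N$, and let $s\mapsto C_s$ be injective and $L$-Lipschitz. When speaking of walls and of $\mathrm{VC}_\mu$, we identify $|K|$ with its image.

**Lemma 14.** *Let $Y\subseteq|K|$ be a compactum. For $\mu$-almost every $x\in\Omega$ one can choose a Borel set $E_x\subseteq Y$ and a wall $W_x$ of $Y$ so that the following holds. For each integral current $Z$ of positive dimension supported in $Y$, put*
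$$Z^x=(\partial Z)\llcorner E_x-\partial(Z\llcorner E_x).$$

(a) *For almost every $x$, the current $Z^x$ is integral and is supported in $W_x\cap\operatorname{spt}Z$.*

(b) *If $F$ is closed and $\|Z\|(F)=0$, then $\|Z^x\|(F)=0$ for almost every $x$.*

(c) *If $Z\ne0$, then $Z^x\ne0$ for a set of $x$ of positive measure.*

*Proof.* Let $D_n$ be a maximal $2^{-n}$-separated subset of $Y$. Take smooth non-negative functions $\psi_{n,p}$, $p\in D_n$, that are supported within distance $2^{1-n}$ of $p$ and sum to $1$ near $Y$. They can be chosen with gradients at most $c2^n$ and with at most $c$ supports containing any point, where $c$ depends only on $N$. Fix Borel representatives of the concepts and set
$$u_n^x(s)=\sum_{p\in D_n}\psi_{n,p}(s)\,1_{C_p}(x).$$
For $s\in Y$ we have $\sum_p\nabla\psi_{n,p}(s)=0$. Subtracting $1_{C_s}(x)$ from each coefficient therefore gives
$$\int|u^x_n(s)-1_{C_s}(x)|\,d\mu(x)\le2^{1-n}L,\qquad\int|\nabla u_n^x(s)|\,d\mu(x)\le2c^2L.\tag{3}$$

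Define $E_x=\{s\in Y:u_n^x(s)\to1\}$. The relation $s\in E_x$ is jointly Borel. By (3), for each $s\in Y$ we have $u_n^x(s)\to1_{C_s}(x)$ for almost all $x$. By Fubini's theorem, for almost every $x$ the functions $u_n^x$ converge to $1_{E_x}$ almost everywhere with respect to $\|Z\|+\|\partial Z\|$. For such $x$,
$$\langle Z,u_n^x,t\rangle\to Z^x\quad\text{weakly, for every }t\in(0,1).\tag{4}$$

The sets $C_p$, $p\in\bigcup_nD_n$, generate a countable algebra. Suppose $x$ lies in none of its null members. Then there is an ultrafilter $\xi_x$ of $\mathfrak B_\mu$ that contains exactly those $C_p$ to which $x$ belongs. Put $W_x=W_{\xi_x}(Y)$.

(a) Near a point of $Y\setminus W_x$, all net points lie on the same side of $\xi_x$. So $1_{E_x}$ is constant on $Y$ near that point, and $Z^x$ vanishes there. This proves the statement about supports.

Apply (F1) and (3) to $Z$, and also to $\partial Z$ if its dimension is positive. The sum of the mass and the boundary mass of $\langle Z,u_n^x,t\rangle$ has an integral over $(x,t)$ that is bounded independently of $n$. By Fatou's lemma, for almost every $(x,t)$ this sum is bounded along a subsequence. Now (4) and (F2) show that $Z^x$ is integral.

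(b) Lower semicontinuity of mass on open sets, together with Fatou's lemma, (F1) and (3), gives
$$\int\|Z^x\|(O)\,d\mu(x)\le2c^2L\,\|Z\|(O)$$
for every open $O$. Let $O$ decrease to $F$.

(c) Suppose $Z^x=0$ almost everywhere. Integrating over $x$ in a Borel set $A$ gives
$$\partial(Z\llcorner g)=(\partial Z)\llcorner g\tag{5}$$
for the Lipschitz function $g(s)=\mu(A\cap C_s)$. These functions separate the points of $Y$.

By (F1), a Lipschitz function satisfies (5) exactly when its tangential differential vanishes $\|Z\|$-almost everywhere. Such functions form an algebra containing the constants. Equation (5) passes to uniform limits on $Y$, so by the Stone–Weierstrass theorem it holds for all continuous $g$. Taking coordinate functions gives $Z\llcorner ds_i=0$ for every $i$, whence $Z=0$. ∎

*Proof of Theorem 13.* Suppose $\mathrm{VC}_\mu(|K|)\le d$. Orient the $d$-simplices $\sigma$ and the $(d-1)$-simplices $\tau$, and let $[\sigma:\tau]$ be the incidence numbers. For $k=d,d-1,\dots,1$ we construct a compactum $Y\subseteq|K|$ with $\mathrm{VC}_\mu(Y)\le k$, integral $k$-currents $Z_\sigma$ and integral $(k-1)$-currents $Z_\tau$ such that:

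- for $\rho=\sigma$ or $\tau$, the current $Z_\rho$ is supported in $Y\cap\rho$ and has no mass on the relative boundary of $\rho$;
- $\partial Z_\sigma=\sum_\tau[\sigma:\tau]Z_\tau$;
- some $Z_\sigma$ is non-zero.

For $k=d$, take $Y=|K|$ and the currents of integration over the simplices. To pass from $k\ge2$ to $k-1$, use Lemma 14 to choose an $x$ for which (a) and (b) hold for all these currents and some $Z_\sigma^x$ is non-zero. Replace $Y,Z_\sigma,Z_\tau$ by $W_x,Z_\sigma^x,-Z_\tau^x$. The boundary relation persists because $\partial(Z^x)=-(\partial Z)^x$, and the VC dimension drops by Lemma 6.

Now let $k=1$. By Theorem 10, $Y$ contains no simple closed curve. Consequently two points are joined by at most one arc in $Y$, and any two arcs in $Y$ have connected intersection.

Each $Z_\tau$ is supported on a finite set $F_\tau$ in the relative interior of $\tau$. These sets are disjoint, so
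$$\operatorname{spt}\partial Z_\sigma=\bigcup_{\tau\subset\sigma}F_\tau.$$
By (F3), $Z_\sigma$ is a finite sum of arcs whose endpoints are exactly the points of this set. Each of those arcs meets $\partial\sigma$ in a set of length zero.

Thus there is at least one arc in $Y$ with both ends in $F=\bigcup_\tau F_\tau$, and there are only finitely many. Choose one, $\alpha$, that is maximal under inclusion, and let $p\in F_\tau$ be one of its ends. Take distinct $d$-simplices $\sigma,\sigma'$ containing $\tau$. The decompositions of $Z_\sigma$ and $Z_{\sigma'}$ contain arcs $\gamma$ and $\gamma'$ with an end at $p$.

Neither arc can meet $\alpha$ only at $p$, by maximality. So both share an initial segment with $\alpha$, and hence with each other. That common segment has positive length and lies in $\sigma\cap\sigma'\subseteq\partial\sigma$, a contradiction. ∎

## 7 The two-dimensional case

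In dimension two, a careful choice of ultrafilter replaces the Lipschitz condition. Call $b\in B$ an *endpoint* of a space $B$ if $b$ has arbitrarily small open neighbourhoods whose boundaries in $B$ have at most one point.

**Lemma 15.** *Every compactum $B\subseteq\mathfrak B_\mu$ with $\mathrm{VC}_\mu(B)\le1$ has an endpoint.*

*Proof.* Taking the symmetric difference with a fixed element preserves distances and $\mathrm{VC}_\mu$. So assume $\emptyset\in B$, and choose $C\in B$ of largest measure $m$. We may suppose $m>0$.

The elements $C\setminus D$, $D\in B$, form a chain. Otherwise some four concepts $\emptyset,D,D',C$ would shatter the non-zero elements $(C\cap D)\setminus D'$ and $(C\cap D')\setminus D$.

Put $f(D)=\mu(C\setminus D)$. By the choice of $C$, we have $d_\mu(C,D)\le2f(D)$. Hence the sets $V_t=\{f<t\}$, $0<t\le m$, form a neighbourhood base at $C$.

Consider the elements $C\setminus D$ with $D\notin V_t$, together with the complements of the elements $C\setminus D$ with $D\in V_t$. By the chain property, this family has the finite intersection property. An ultrafilter $\xi$ extending it contains $C=C\setminus\emptyset$, and so $B^1_\xi=V_t$. The boundary of $V_t$ is therefore a wall, which has at most one point by Lemma 6. ∎

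**Lemma 16.** *Let a closed planar disc $\Delta$ be covered by closed sets $F_0,F_1$. Suppose every compact subset of $Z=F_0\cap F_1$ has trivial first Čech cohomology. If an interior point $b$ of $\Delta$ lies in the closures of both $\Delta\setminus F_0$ and $\Delta\setminus F_1$, then $b$ is not an endpoint of $Z$.*

*Proof.* Otherwise take an open neighbourhood $V$ of $b$ in $Z$ with at most one boundary point, so small that $Z_1=\overline V$ misses $\partial\Delta$. Put $Z_2=\partial\Delta\cup(Z\setminus V)$. Choose $y_i\in\Delta\setminus F_i$, $i=0,1$, in a round neighbourhood of $b$ that misses $Z_2$.

The set $Z_2$ does not separate $y_0$ from $y_1$ in the plane. Neither does $Z_1$, by Alexander duality. Since $Z_1\cap Z_2$ has at most one point, Janiszewski's theorem [11, §61] shows that $Z_1\cup Z_2$ does not separate them. We get a path from $y_0$ to $y_1$ in $\Delta\setminus(F_0\cap F_1)$, which is impossible. ∎

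**Theorem 17.** *If $K$ is ramified of dimension $2$ and $X\subseteq\mathfrak B_\mu$ is homeomorphic to $|K|$, then $\mathrm{VC}_\mu(X)\ge3$.*

*Proof.* Identify $X$ with $|K|$, so that vertices are concepts, and suppose $\mathrm{VC}_\mu(X)\le2$. Write $\sigma^\circ$ for the interior of a triangle $\sigma$.

*Choice of a wall.* Take $C,C'$ in one open triangle $\sigma_0^\circ$, with $a=\mu(C\setminus C')>0$. Let $U,U'\subseteq\sigma_0^\circ$ be open neighbourhoods of them of $d_\mu$-radius at most $a/32$. List all incident vertex–triangle pairs as $(v_j,\sigma_j)$, $j\ge1$, each pair infinitely often. Choose a non-empty open $U_j\subseteq\sigma_j^\circ$ within distance $2^{-j}a/16$ of $v_j$.

Using the sets from Lemma 7, remove from $C\setminus C'$ all the elements
$$D\triangle C\ \ (D\in G(U)),\qquad D\triangle C'\ \ (D\in G(U')),\qquad D\triangle v_j\ \ (D\in G(U_j),\ j\ge1).$$
What remains has measure at least $a/2$, so it belongs to some ultrafilter $\xi$. Then $G(U)$ and $G(U')$ lie on opposite sides of $\xi$, and $G(U_j)$ lies on the same side as $v_j$.

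Put $O_i=X_\xi^i\setminus W_\xi(X)$ for $i=0,1$. These sets are open and disjoint. By Lemma 7 their union is dense, so each triangle $\sigma$ is covered by the two closed sets
$$F_i^\sigma=\overline{\sigma^\circ\cap O_i}.$$
The same lemma shows that both sets are non-empty for $\sigma_0$, and that
$$\text{a vertex }v\in X_\xi^i\text{ belongs to }F_i^\sigma\text{ for every triangle }\sigma\ni v.\tag{6}$$
Since $\sigma_0$ is connected, the compact set $B=\overline{O_0}\cap\overline{O_1}$ is non-empty. It lies in the wall, so $\mathrm{VC}_\mu(B)\le1$. By Lemma 15, it has an endpoint $b$.

*Choice of a disc.* We will find a disc $\Delta=F_0\cup F_1$ with $b$ in its interior, such that $b$ lies in the closure of each $\Delta\setminus F_i$ and $F_0\cap F_1\subseteq B$. Then $b$ is an endpoint of $F_0\cap F_1$, and Theorem 10 supplies the cohomological hypothesis of Lemma 16. This will be a contradiction.

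For a union of triangles, let $F_i$ be the union of the corresponding sets $F_i^\sigma$. Then $F_0\cap F_1\subseteq B$, and $\sigma^\circ\cap O_i$ is disjoint from $F_{1-i}$.

There are triangles $\sigma,\sigma'$ with $b\in F_0^\sigma\cap F_1^{\sigma'}$. If $b$ is interior to a triangle, let $\Delta$ be that triangle. If $b$ is interior to an edge, let $\Delta=\sigma\cup\sigma'$, adding a second triangle along the edge in case $\sigma=\sigma'$.

It remains to treat a vertex $b$. By symmetry assume $b\in X^0_\xi$. By (6), $b\in F_0^\sigma$ for all $\sigma\ni b$. Call an edge of the link of $b$ *mixed* if the corresponding triangle also has $b\in F_1^\sigma$. At least one mixed edge exists. If some mixed edge lies on a cycle of the link, take for $\Delta$ the cone over that cycle.

Otherwise every mixed edge is a bridge. All degrees in the link are at least two. So a mixed edge can be prolonged in each direction until an edge lying on a cycle is first traversed. The result is a simple path whose two end edges are not mixed.

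The cone over this path is a sector with apex $b$. Complete it to an abstract disc by gluing an auxiliary triangle to its two sides, and add that triangle to $F_0$. Near $b$, the set $F_1$ meets the two sides only at $b$. Hence $F_0\cap F_1\subseteq B$ still holds near $b$, and a sufficiently small subdisc around $b$ is as required. ∎

## 8 The proofs of the main results

**Proof of Theorem 1.**

(1)⇒(3): this follows from Theorem 10 and inequality (1), since $\operatorname{sd}$ is a shape invariant.

(3)⇒(4): this is standard [12]. Write $X$ as an inverse limit of compact polyhedra. After passing to a subsequence, every bonding map is homotopic to a map into the $(d-1)$-skeleton. Restricting these maps to the $(d-1)$-skeleta gives an inverse sequence whose limit has the shape of $X$ and dimension at most $d-1$.

(4)⇒(2): combine Theorem 12(a) with Lemma 11.

(2)⇒(1): use inequality (1). ∎

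**Proof of Corollary 2.** The lower bound comes from Theorem 10, the case $v(X)=0$ being that of a point. The upper bound comes from Theorem 12(a) and Lemma 11. A closed $p$-manifold has $\check H^p(X;\mathbb Z/2)\ne0$, so Theorem 10 excludes $v(X)\le p$. ∎

**Proof of Theorem 3.**

(1)⇒(2): combine Theorem 12(b) with Lemma 11. A piecewise linear embedding of a compact polyhedron is bi-Lipschitz.

(2)⇒(3): use inequality (1).

(3)⇒(1): collapse $d$-simplices through free $(d-1)$-faces for as long as possible. Any surviving $d$-simplices would form a ramified complex, contrary to Theorem 13.

(2)⇒(4): use the lower bound in Corollary 2.

(4)⇒(1) for $d\le2$: again we must exclude a ramified subcomplex. For $d=2$ this is Theorem 17. For $d=1$ such a subcomplex contains a circle, and Theorem 10 applies. ∎

**Proof of Corollary 4.** Suppose the finite spaces $X_n\subseteq\mathfrak B_{\mu_n}$ are counterexamples with $\delta=1/n$. Form an ultraproduct of the algebras over a non-principal ultrafilter, and factor out the elements of limit measure zero. Let $X$ be the image of the ultraproduct of the $X_n$.

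Shattering is witnessed by the positivity of finitely many measures, so $X$ shatters at most $d$ non-zero elements. By the uniform bound in Lemma 5, $X$ is compact and is a Gromov–Hausdorff limit of a subsequence of the $X_n$. Sections 3 and 4 used only a Boolean algebra with a strictly positive finitely additive probability. Hence $\operatorname{sd}X\le d-1$.

Embed these spaces isometrically in a Banach space so that $X_n\to X$ in Hausdorff distance along the subsequence. Cover $X$ by finitely many open balls of radius $\epsilon/5$ with centres $p_i\in X$. A partition of unity gives a map $g$ from their union to their nerve $P$. On some neighbourhood of $X$, this map deforms into the $(d-1)$-skeleton.

For large $n$, the affine map $a$ from $R_{1/n}(X_n)$ to the Banach space lands in that neighbourhood. Choosing a point of $X_n$ within $\epsilon/5$ of each $p_i$ defines a simplicial map $r:P\to R_\epsilon(X_n)$. The composition $rga$ deforms into the $(d-1)$-skeleton.

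For every $z$, the vertices carrying $z$ and those carrying $rga(z)$ all lie within $2\epsilon/5$ of $a(z)$. So $rga$ is linearly homotopic to the inclusion, a contradiction. ∎

## 9 Conclusion

We have determined the shapes of compact concept classes of a given VC dimension modulo countable sets. We have also shown that collapsibility decides whether a polyhedron has a Lipschitz realization whose VC dimension equals its own dimension.

Nothing depends on singling out one measure. One could give a class, taken modulo countable sets, the topology generated by $d_\nu$ for all non-atomic $\nu$ at once. On a compact metrizable subspace, countably many of these distances separate points, so a single mixture $\mu$ induces the topology. Conversely, the parametrizations of Lemma 11 are continuous for every non-atomic $\nu$. Thus the invariant $v$ stays the same.

For $d\ge3$ we do not know whether "Lipschitz" can be replaced by "continuous" in Theorem 13. The argument of Section 7 controls a wall near finitely many vertices, and it has no evident analogue along a singular set of positive dimension. For general compacta, deciding between the two values in Corollary 2 also remains open.

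Finally, our proof of Corollary 4 gives no estimate for $\delta$. Can one take $\delta=c_d\,\epsilon$?
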